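# An Exact Approximation Threshold for Kernel Semi-implicit Variational Inference with Wide Kernels and Few Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel semi-implicit variational inference (KSIVI) minimizes a squared kernel Stein discrepancy (KSD). Its existing optimization guarantee concerns only stationary points. We study how close an efficient algorithm can come to the minimum loss. Our targets on $\mathbb R^d$ are $1$-strongly log-concave and $\kappa$-log-smooth, and our kernels are smooth and radial, with bandwidth proportional to $\sqrt d$. The variational family has a Lipschitz mean network, $o(d)$ Gaussian latent variables, and a learned scale vector in $(0,1]^d$. For every $\kappa>1$, we show that any approximation ratio below $1+(\sqrt\kappa-1)^2$ requires $e^{\Omega(d)}$ queries to the target, even when a small constant additive error is allowed. The corresponding gap problem is NP-hard. For $\kappa\ge100$ and sufficiently wide kernels, including Gaussian kernels with squared bandwidth at least $2d$, this constant is exact. It is attained, with vanishing additive error and $O(d^2)$ queries, by maximizing the mean-field Gaussian evidence lower bound, which does not use the kernel at all.

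## 1 Introduction

Variational inference (VI) is well understood when the target is smooth and strongly log-concave and the approximation is Gaussian. The negative evidence lower bound (ELBO) is then strongly convex in the location and scale, and stochastic gradient methods converge to its minimum (Domke et al., 2023; Kim et al., 2023). Semi-implicit families add a latent variable to the Gaussian, at the cost of an intractable density (Yin and Zhou, 2018). KSIVI avoids that density by minimizing the squared KSD (Cheng et al., 2024; Yu et al., 2026).

Yu et al. (2026) prove two guarantees for KSIVI. Stochastic gradient descent finds an approximately stationary point (their Theorem 4.4), and the exact empirical risk minimizer has excess loss $\tilde O(n^{-1/2})$ (their Theorem 4.5). Neither result says that a nearly minimal loss can be computed. The authors point out that the objective is nonconvex already for location-scale families, and they leave convergence in loss open.

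In this paper, we show that efficient convergence to the minimum loss is impossible in general, even for targets with condition number arbitrarily close to one. We also identify the guarantee that can replace it. For kernels of bandwidth proportional to $\sqrt d$, and for families with bounded scales, Lipschitz mean networks and $o(d)$ latent variables, the relevant constant is

$$C_\kappa=1+(\sqrt\kappa-1)^2 .$$

Approximating the minimum loss within any smaller factor takes exponentially many queries and is NP-hard. Conversely, when $\kappa\ge100$ and the kernel is wide enough, the mean-field ELBO maximizer attains the factor $C_\kappa$, up to a vanishing additive error. In this regime, no efficient method has a better worst-case ratio for the KSIVI objective than ordinary mean-field VI. If the scales are also bounded below by $\kappa^{-1/2}$, as in Yu et al. (2026), our two bounds still agree to leading order in $\kappa$.

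The hardness comes from variance collapse. Shrinking a coordinate to zero variance has infinite cost under the ELBO, but only bounded cost under the KSD. We construct targets on which collapsing the right set of coordinates removes most of the loss, and we make that set hard to find. The upper bound shows that no other mechanism gains more.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $W$, let $\|W\|_{L^k}=(\mathbb E\|W\|^k)^{1/k}$. The product $\odot$ and the positive part $t_+$ act coordinatewise, and $\mathbf 1_S$ is the indicator vector of $S$. Throughout, $\xi\sim\mathcal N(0,I_d)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the quantities $\kappa,J,\Phi$ defined below.

### 2.1 Targets and Semi-implicit Families

Let $\mathcal V_d(\kappa)$ be the set of $1$-strongly convex $V\in C^1(\mathbb R^d)$ with $\kappa$-Lipschitz gradient and $\nabla V(0)=0$. The target is $p\propto e^{-V}$. A *query* at $x$ returns $V(x)$ and all derivatives of $V$ that exist at $x$. Algorithms may be adaptive and randomized, with unlimited computation between queries.

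The family $\mathcal Q$ consists of the laws of

$$X=\mu(z)+\sigma\odot\xi,\qquad z\sim\mathcal N(0,I_{d_z})\ \text{independent of }\xi .$$

Here $0\le d_z\le d$, the map $\mu$ is $J$-Lipschitz, and the *scale* $\sigma\in(0,1]^d$ satisfies $\min_i\sigma_i\ge\sigma_0$. The floor $\sigma_0\in[0,\kappa^{-1/2}]$ is fixed, and $\sigma_0=0$ means that there is none. The cap $\sigma_i\le1$ matches the bound $\operatorname{Cov}_p\preceq I$.

The main experiments of Yu et al. (2026) also use Gaussian mixing and a scale that does not depend on $z$. Taking $d_z=0$ gives the location-scale family.

The mean-field ELBO maximizer $q^*=\mathcal N(\mu^*,\operatorname{diag}(\sigma^*)^2)$ is given by the unique minimizer of

$$(\mu,\sigma)\longmapsto \mathbb E V(\mu+\sigma\odot\xi)-\sum_i\log\sigma_i .\tag{1}$$

We check in Appendix A.2 that $\sigma^*\in[\kappa^{-1/2},1]^d$, so $q^*\in\mathcal Q$.

### 2.2 Kernel Stein Discrepancy

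The following assumption holds throughout.

**Assumption 2.1.** The kernel is positive definite and has the form $k(x,x')=\Phi(\|x-x'\|^2/(2d))$. The function $\Phi\in C^2([0,\infty))$ does not depend on $d$. It satisfies $\Phi>0$ and $\Phi'<0$, and $\Phi''$ is nonnegative and bounded.

We put $\omega=-\Phi'$, which is positive and nonincreasing. We call the kernel *wide* if $\Phi''\le\omega/2$ on $[0,1]$.

The Gaussian kernel $\exp(-\|x-x'\|^2/(2h^2))$ and the inverse multiquadric kernel $(1+\|x-x'\|^2/h^2)^{-1/2}$ satisfy Assumption 2.1 for every fixed value of $h^2/d$. They are wide when $h^2\ge2d$ and $h^2\ge6d$, respectively. The order $h\asymp\sqrt d$ is the one that the median heuristic selects on samples from the target.

The KSIVI loss is $\mathcal L(q)=\mathrm{KSD}(q\|p)^2=\mathbb E\,k_p(X,X')$, where $X,X'\sim q$ are independent (Liu et al., 2016; Chwialkowski et al., 2016). With $v=\nabla V(x)$, $v'=\nabla V(x')$ and $u=\|x-x'\|^2/(2d)$, the Stein kernel is

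$$k_p(x,x')=\Phi(u)\langle v,v'\rangle+\Phi'(u)\Big(\frac{\langle v-v',x-x'\rangle}{d}-1\Big)-\frac{2u\,\Phi''(u)}{d}.\tag{2}$$

## 3 The KSIVI Objective in High Dimensions

We first reduce KSIVI to an optimization over the scale. Let $m(\sigma)$ minimize $\mu\mapsto\mathbb EV(\mu+\sigma\odot\xi)$, and define

$$B(\sigma)=\mathbb E\big[\nabla V(m(\sigma)+\sigma\odot\xi)(\sigma\odot\xi)^\top\big],\qquad R(\sigma)=\|B(\sigma)-I\|_F,$$

$$\Lambda(\sigma)=\omega\Big(\frac{\|\sigma\|^2}{d}\Big)\frac{R(\sigma)^2}{d},\qquad \varepsilon_d=\sqrt{\frac{1+d_z}{d}}.$$

**Proposition 3.1.** *Let $V\in\mathcal V_d(\kappa)$, and let $q\in\mathcal Q$ have scale $\sigma$. Then*

$$\Lambda(\sigma)-O(\varepsilon_d)\le\mathcal L(q)\le\Lambda(\sigma)+O\big(\|\mathbb E_q\nabla V\|^2+\varepsilon_d\big).$$

*In particular, $\inf_{\mathcal Q}\mathcal L=\inf_\sigma\Lambda(\sigma)+O(\varepsilon_d)$, where $\sigma$ ranges over the allowed scales.*

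The proof is in Appendix A.1. The proposition shows how the two objectives differ. The ELBO sets the diagonal of $B(\sigma)-I$ to zero, whereas KSIVI minimizes a weighted squared norm of the whole matrix.

## 4 Theoretical Results

### 4.1 Approximation Guarantee

**Theorem 4.1.** *Let $\kappa\ge100$ and $V\in\mathcal V_d(\kappa)$. If the kernel is wide, then*

$$\mathcal L(q^*)\le C_\kappa\inf_{q\in\mathcal Q}\mathcal L(q)+O(\varepsilon_d).$$

*With probability at least $0.99$, projected stochastic gradient descent on (1) finds a member of $\mathcal Q$ satisfying the same bound in $O(d^2)$ gradient queries. For a kernel that is not wide, both statements hold with $C_\kappa\,\omega(0)/\omega(1)$ in place of $C_\kappa$.*

The proof is in Appendix A.2. It uses convexity and smoothness to bound the change in the off-diagonal entries of $B$ by the change in its diagonal.

### 4.2 Lower Bounds

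Define

$$C_{\kappa,\sigma_0}=1+(\sqrt\kappa-1)^2\big(1-\sigma_0(\kappa^{1/4}+\kappa^{-1/4})\big),$$

so that $C_{\kappa,0}=C_\kappa$. The next two theorems do not require a wide kernel. Their constants depend on $\kappa,\sigma_0,C,J,\Phi$.

**Theorem 4.2 (Query complexity).** *Let $\kappa>1$ and $1\le C<C_{\kappa,\sigma_0}$. There is $c>0$ such that the following holds for infinitely many $d$ and all $d_z\le cd$. For every algorithm that makes at most $e^{cd}$ queries and returns $\hat q\in\mathcal Q$, there is an even $V\in\mathcal V_d(\kappa)\cap C^\infty$ with $\sup_x\|\nabla^3V(x)\|=O(d)$ for which*

$$\mathbb P\Big(\mathcal L(\hat q)\ge C\inf_{\mathcal Q}\mathcal L+c\Big)\ge1-e^{-cd}.$$

**Theorem 4.3 (NP-hardness).** *Let $\kappa>1$ and $1\le C<C_{\kappa,\sigma_0}$. There are constants $c,\alpha_-,\alpha_+>0$ with $\alpha_+>C\alpha_-$ such that, for $d_z\le cd$, it is NP-hard to distinguish*

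$$\inf_{\mathcal Q}\mathcal L\le\alpha_-\qquad\text{from}\qquad\inf_{\mathcal Q}\mathcal L\ge\alpha_+ .$$

*The input is an explicit description of $V\in\mathcal V_d(\kappa)$, from which $V$ and $\nabla V$ can be evaluated in time polynomial in the input size and the number of bits of accuracy.*

**Sketch of Proof.** One group of coordinates has correlations that a diagonal Gaussian cannot match. A second group is divided into blocks, and collapsing a special set of blocks switches off part of these correlations. We implement the switch by a convex function and take its Moreau envelope, which controls the condition number. In suitable units, the collapse costs at most $1$ in squared residual. It lowers the off-diagonal residual from $A$ to $A-\sqrt\Gamma$, where $\Gamma$ is arbitrarily close to $C_{\kappa,\sigma_0}-1$. The resulting ratio is

$$\max_A\frac{A^2}{1+(A-\sqrt\Gamma)^2}=1+\Gamma .$$

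For Theorem 4.2, the special set is random. For Theorem 4.3, it encodes a solution of a Label Cover instance. $\square$

The complete proofs are in Appendices A.3–A.5.

Call a ratio $C\ge1$ *attainable* if an algorithm with polynomially many queries returns $\hat q\in\mathcal Q$ with $\mathcal L(\hat q)\le C\inf_{\mathcal Q}\mathcal L+o(1)$, with probability at least $2/3$, uniformly over $\mathcal V_d(\kappa)$ as $d\to\infty$. Theorems 4.1 and 4.2 give the following.

**Corollary 4.4.** *Let $\kappa\ge100$, let the kernel be wide, and let $d_z=o(d)$. If $\sigma_0=0$, the smallest attainable ratio is exactly $1+(\sqrt\kappa-1)^2$. If $\sigma_0=\kappa^{-1/2}$, the infimum of the attainable ratios is $\kappa(1-O(\kappa^{-1/4}))$, with an absolute implied constant.*

The targets in Theorem 4.2 satisfy the smoothness assumption of Yu et al. (2026) with constants polynomial in $d$. For large $\kappa$, the theorem also applies under their variance floor. Their stationarity guarantee therefore cannot be strengthened to polynomial-time convergence to the minimum loss, for any optimizer or gradient estimator.

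## 5 Related Works

Several failures of KSD minimization are known. Gorham and Mackey (2017) show that a small KSD need not imply convergence to the target. Korba et al. (2021) study the nonconvexity and stationary points of the KSD flow, and Bénard et al. (2023) exhibit spurious minima in Stein thinning. Recent minimax lower bounds concern estimating the KSD from samples (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026). These results do not limit arbitrary optimization algorithms. We are not aware of an earlier approximation guarantee or hardness-of-approximation theorem for KSIVI.

The closest query lower bound is due to Park et al. (2026). They prove that Gaussian VI with the Kullback–Leibler (KL) objective needs $\kappa^{1-o(1)}$ queries on strongly log-concave targets. That problem has polynomial complexity, whereas our bound is exponential in $d$ at fixed $\kappa$. Their proof, like ours, hides a modification in a mollified Moreau envelope and uses the standard coupling with a reference instance.

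For Gaussian targets, Margossian et al. (2024) compare factorized approximations under several divergences. They observe that score-based divergences can produce zero variances. Our construction turns a collapse of this kind into computational hardness.

Two further ingredients come from earlier work. The expansion behind Proposition 3.1 follows El Karoui's (2010) linearization of radial kernels, which Ba et al. (2022) applied to Stein variational gradient descent. The resulting moment conditions are those of a linear kernel (Liu and Wang, 2018). The passage from Label Cover to norm maximization over a polytope is in the spirit of Bellare and Rogaway (1995) and Brieden (2002).

## 6 Conclusion

For strongly log-concave targets with $\kappa\ge100$, wide kernels, and the family $\mathcal Q$ with $o(d)$ latent variables and no floor, the best efficient approximation ratio for KSIVI is $1+(\sqrt\kappa-1)^2$. Mean-field ELBO maximization attains it.

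We have not determined the exact threshold for smaller $\kappa$, for narrower kernels, or under a positive floor. Our results also do not cover bandwidths that change during training. Some restriction on $d_z$ is necessary for the additive error in Theorem 4.1 to vanish: with $d_z=d$ and $J=1$, the family contains every Gaussian target in $\mathcal V_d(\kappa)$.

## Appendix A. Proofs

We use two standard facts. The Gaussian Poincaré inequality states that a locally Lipschitz function $f$ of a standard Gaussian vector satisfies

$$\|f-\mathbb Ef\|_{L^k}\le c_k\|\nabla f\|_{L^k}\qquad(k\ge2),\qquad c_2=1 .$$

Next, if $Y$ is centered with $\operatorname{Cov}(Y)\preceq b^2I$, then Cauchy–Schwarz, applied row by row, gives

$$\|\mathbb E[WY^\top]\|_F\le b\,\|W\|_{L^2}.\tag{3}$$

### A.1 Proof of Proposition 3.1

Let $X\sim q$ and put

$$g=\mathbb E\nabla V(X),\quad Y=X-\mathbb EX,\quad Z=\nabla V(X)-g,\quad \tau=\frac{\mathbb E\|Y\|^2}{d},\quad B=\mathbb E[ZY^\top].$$

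Primes denote independent copies.

**Step 1: expanding the kernel.** Both $Y$ and $Z$ are centered $O(1)$-Lipschitz functions of $(z,\xi)$. By Poincaré, for fixed $k$, their projections on unit vectors have $L^k$ norm $O(1)$. Hence their covariances are $O(1)$ in operator norm, and $\|Y\|_{L^k},\|Z\|_{L^k}=O(\sqrt d)$.

Let $\alpha=(\|Y\|^2-\mathbb E\|Y\|^2)/(2d)$. Another application of Poincaré gives $\|\alpha\|_{L^4}=O(d^{-1/2})$. The variable $u$ in (2) satisfies

$$u-\tau=\alpha+\alpha'-\langle Y,Y'\rangle/d,\qquad\|u-\tau\|_{L^4}=O(d^{-1/2}).$$

We also have $\|\langle v,v'\rangle\|_{L^2}=O(\|g\|^2+\sqrt d)$. Taylor's theorem therefore gives

$$\mathbb E[\Phi(u)\langle v,v'\rangle]=\Phi(\tau)\|g\|^2+\Phi'(\tau)\Big(2\langle g,\mathbb E[\alpha Z]\rangle-\frac{\|B\|_F^2}{d}\Big)+O\Big(\frac{\|g\|^2+\sqrt d}{d}\Big),$$

where $\|\mathbb E[\alpha Z]\|=O(d^{-1/2})$ by (3). The second term of (2) has expectation $\Phi'(\tau)(2\operatorname{tr}B/d-1)+O(d^{-1/2})$. The third has expectation $O(1/d)$. Adding the three terms,

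$$\mathcal L(q)=\Phi(\tau)\|g\|^2+\omega(\tau)\frac{\|B-I\|_F^2}{d}+O\Big(\frac{1+\|g\|^2}{\sqrt d}\Big).\tag{4}$$

**Step 2: removing the latent variable.** Let $\bar\mu=\mathbb E\mu(z)$ and $D=\mu(z)-\bar\mu$. The Jacobian of $\mu$ has Frobenius norm at most $J\sqrt{d_z}$. Thus $\|D\|_{L^2}\le J\sqrt{d_z}$ and $\tau=\|\sigma\|^2/d+O(d_z/d)$. Strong convexity gives

$$\|\bar\mu-m(\sigma)\|\le\|\mathbb E\nabla V(\bar\mu+\sigma\odot\xi)\|\le\|g\|+\kappa J\sqrt{d_z}.$$

With $X^\circ=m(\sigma)+\sigma\odot\xi$, we have

$$B-B(\sigma)=\mathbb E\big[(\nabla V(X)-\nabla V(X^\circ))(\sigma\odot\xi)^\top\big]+\mathbb E[ZD^\top].$$

Applying (3) to the first term and to the transpose of the second gives $\|B-B(\sigma)\|_F=O(\|g\|+\sqrt{d_z})$. Both $\|B-I\|_F$ and $R(\sigma)$ are $O(\sqrt d)$, again by (3). Hence (4) becomes

$$\mathcal L(q)=\big(\Phi(\tau)+O(d^{-1/2})\big)\|g\|^2+\Lambda(\sigma)+O(\varepsilon_d).$$

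This proves the upper bound. Since $\Phi(\tau)\ge\Phi(1+J^2)>0$, it also proves the lower bound for large $d$. For bounded $d$, the lower bound follows from $\mathcal L\ge0$ and $\Lambda=O(1)$. The statement about infima follows because the law of $X^\circ$ lies in $\mathcal Q$ and has $g=0$. $\square$

### A.2 Proof of Theorem 4.1

Put $\gamma=(\sqrt\kappa-1)^2$ and $\beta=(\kappa-1)/\gamma$. Since $\kappa\ge100$, we have $C_\kappa=1+\gamma\ge82$ and $\beta\le11/9$. For all real $b,s$,

$$(b-s)(\kappa s-b)=\gamma bs-(b-\sqrt\kappa s)^2\le\gamma bs.\tag{5}$$

**Step 1: the columns of the residual.** Fix $\sigma\in(0,1]^d$ and let $X=m(\sigma)+\sigma\odot\xi$. The Hessian of $V$ exists almost everywhere, and Gaussian integration by parts gives

$$\mathbb E[\nabla V(X)\xi^\top]=H\operatorname{diag}(\sigma),\qquad H=\mathbb E\nabla^2V(X),\qquad I\preceq H\preceq\kappa I .$$

Let $b_i=\sigma_iH_{ii}$ be the diagonal entry of the $i$th column of this matrix, and let $o_i$ be the rest of that column. Then

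$$R(\sigma)^2=\sum_i\big[(\sigma_ib_i-1)^2+\sigma_i^2\|o_i\|^2\big],\qquad\|o_i\|^2\le(b_i-\sigma_i)(\kappa\sigma_i-b_i).\tag{6}$$

The inequality follows from $H^2\preceq(1+\kappa)H-\kappa I$.

Stars denote the same quantities at $\sigma^*$. Stationarity of (1) gives $\mu^*=m(\sigma^*)$ and $\sigma_i^*b_i^*=1$. In particular, $(\sigma_i^*)^2=1/H_{ii}^*\in[1/\kappa,1]$.

**Step 2: comparing two scales.** For $V\in\mathcal V_d(\kappa)$, Nesterov (2004, Theorem 2.1.12) gives

$$\|\nabla V(x)-\nabla V(x')\|^2+\kappa\|x-x'\|^2\le(1+\kappa)\langle\nabla V(x)-\nabla V(x'),x-x'\rangle .$$

Apply this to $X$ and $X^*=\mu^*+\sigma^*\odot\xi$, and take expectations. Both gradients have mean zero, so the right side becomes $(1+\kappa)\sum_i(b_i-b_i^*)(\sigma_i-\sigma_i^*)$. By (3), the left side is at least

$$\sum_i\big[(b_i-b_i^*)^2+\|o_i-o_i^*\|^2+\kappa(\sigma_i-\sigma_i^*)^2\big].$$

Rearranging and using (5),

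$$\sum_i\|o_i-o_i^*\|^2\le\gamma\sum_i(b_i-b_i^*)(\sigma_i-\sigma_i^*).\tag{7}$$

Now fix $i$ and suppress the index. Set

$$\nu=(\sigma^*)^2,\quad t=\frac{\sigma}{\sigma^*},\quad r=\sqrt{\sigma b},\quad\zeta=\frac{\nu\|o^*\|^2}{C_\kappa},\quad D=\big(\sigma^2-(\sigma^*)^2\big)_+ .$$

Then $(b-b^*)(\sigma-\sigma^*)=(1-r)^2-(t-r)^2/t$. Combining (6) and (7) gives $R(\sigma)^2\ge\sum_iQ_i$, where

$$Q=\nu t^2\|o\|^2+\frac{\|o-o^*\|^2}{\gamma}+S,\qquad S=(1-r)^2r(2+r)+\frac{(t-r)^2}{t}.$$

Equations (5) and (6) also give

$$\|o\|^2\le\gamma r^2,\qquad\|o^*\|^2\le(1-\nu)(\kappa-1/\nu)\le\beta\gamma(1-\nu).\tag{8}$$

**Step 3: a scalar inequality.** We claim that

$$Q\ge\zeta+\tfrac23\zeta^2+\tfrac16D^2.\tag{9}$$

*Case $t\le1/4$.* Here $D=0$. Put $e=\|o\|/\sqrt\gamma\le r$ and $e_*=\|o^*\|/\sqrt\gamma\le\sqrt{\beta(1-\nu)}$. Since $\zeta\le\nu e_*^2\le\beta\nu(1-\nu)$, we have $\zeta+\frac23\zeta^2\le\tilde\nu e_*^2$, where

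$$\tilde\nu=\nu\big(1+\tfrac23\beta\nu(1-\nu)\big)\le\min\{1,\ \nu(1+\beta/6)\}.$$

Using $\nu\sqrt{1-\nu}\le2/(3\sqrt3)$, we obtain

$$\zeta+\tfrac23\zeta^2-\frac{\|o-o^*\|^2}{\gamma}\le\tilde\nu\big(e_*^2-(e_*-e)^2\big)\le2\tilde\nu e_*r\le\frac{4\sqrt\beta(1+\beta/6)}{3\sqrt3}\,r\le1.03\,r .$$

It remains to check that $S\ge28r/27$. If $r\le1/4$, then $S\ge r(2-3r)\ge5r/4$. If $r\ge1/4$, then $(t-r)^2/t\ge4(r-1/4)^2$, so

$$S\ge r+r^4+(r-1/2)^2 .$$

For $r\ge1/3$ we have $r^4\ge r/27$, and for $r\le1/3$ we have $(r-1/2)^2\ge r/27$. This settles the first case.

For the other two cases, minimize over $o$:

$$\nu t^2\|o\|^2+\frac{\|o-o^*\|^2}{\gamma}\ge\frac{\zeta\,C_\kappa}{t^{-2}+\gamma\nu}\ge\zeta\Big(1-\frac{t^{-2}-1}{C_\kappa}+\frac{\gamma(1-\nu)}{C_\kappa}\Big).$$

The last step uses $1/(1+x)\ge1-x$ for $x>-1$. By (8), $\gamma(1-\nu)/C_\kappa\ge\zeta/\beta$. Therefore

$$Q\ge\zeta+\tfrac9{11}\zeta^2-\frac{\zeta(t^{-2}-1)}{C_\kappa}+S.\tag{10}$$

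*Case $1/4\le t\le1$.* Again $D=0$. We have $0\le t^{-2}-1\le20(1-t)$, so

$$\big(\tfrac9{11}-\tfrac23\big)\zeta^2-\frac{\zeta(t^{-2}-1)}{C_\kappa}\ge-\frac{660(1-t)^2}{C_\kappa^2}\ge-\frac{(1-t)^2}{10}.$$

If $r\ge1/8$, Cauchy–Schwarz gives $S\ge(1-r)^2/4+(t-r)^2\ge(1-t)^2/5$. If $r\le1/8$, then $S\ge t/4\ge1/16\ge(1-t)^2/10$. Either way, (10) implies (9).

*Case $t\ge1$.* By (10), it suffices to show that $S\ge D^2/6$. If $r\ge1$, Cauchy–Schwarz gives

$$S\ge3(r-1)^2+\frac{(t-r)^2}{t}\ge\frac{(t-1)^2}{t+1/3}.$$

If $r\le1$, then $S\ge(t-1)^2/t$. In both situations $S\ge3(t-1)^2/(4t)$. Since $D\le1-t^{-2}\le2(t-1)/t$, inequality (9) follows.

**Step 4: summation.** Let $\bar\zeta$ and $\bar D$ be the averages over $i$. Then $\bar\zeta=R(\sigma^*)^2/(C_\kappa d)$ and $\bar D\le1$. By (9), Jensen's inequality and AM–GM,

$$\frac{R(\sigma)^2}{d}\ge\bar\zeta+\tfrac23\bar\zeta^2+\tfrac16\bar D^2\ge\bar\zeta\big(1+\tfrac23\bar D\big).$$

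Let $\tau=\|\sigma\|^2/d$ and $\tau^*=\|\sigma^*\|^2/d$, so that $\tau-\tau^*\le\bar D$. For a wide kernel,

$$\frac{\omega(\tau^*)}{\omega(\tau)}\le e^{\bar D/2}\le1+\tfrac23\bar D .$$

Hence $\Lambda(\sigma^*)\le C_\kappa\Lambda(\sigma)$. For a general kernel, use $\omega(\tau^*)/\omega(\tau)\le\omega(0)/\omega(1)$ instead. Proposition 3.1 now gives the bounds on $\mathcal L(q^*)$.

**Step 5: computation.** The objective (1) is $1$-strongly convex. Its minimizer lies in $\{\|\mu\|\le\kappa\sqrt d\}\times[\kappa^{-1/2},1]^d$, because $\|m(\sigma)\|\le\|\mathbb E\nabla V(\sigma\odot\xi)\|\le\kappa\sqrt d$. On this set, the one-query gradient estimator

$$\big(\nabla V(X),\ \nabla V(X)\odot\xi-1/\sigma\big),\qquad X=\mu+\sigma\odot\xi,$$

has second moment at most $G^2=O(d)$, by the moment bounds in Appendix A.1.

For a $1$-strongly convex objective, projected stochastic gradient descent with step sizes $1,\frac12,\frac13,\dots$ has mean squared parameter error at most $4G^2/T$ at iteration $T$ (Rakhlin et al., 2012, Lemma 1). Thus $O(d^2)$ queries give parameters $(\hat\mu,\hat\sigma)$ within $d^{-1/2}$ of $(\mu^*,\sigma^*)$ with probability at least $0.99$.

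The resulting Gaussian has $\|\mathbb E\nabla V\|\le\kappa d^{-1/2}$. The map $m$ is $\kappa$-Lipschitz by strong convexity, so $R$ is $O(1)$-Lipschitz by (3). Hence $\Lambda(\hat\sigma)=\Lambda(\sigma^*)+O(1/d)$, and Proposition 3.1 completes the proof. $\square$

### A.3 Construction of the Hard Targets

**Parameters.** Fix $1\le C<C_{\kappa,\sigma_0}$. By continuity, there are rational numbers $\lambda\in(1,\sqrt\kappa)$, $s>\sigma_0$ and $\Gamma$ with

$$C-1<\Gamma<(\lambda-1)^2\big(1-s(\lambda^{1/2}+\lambda^{-1/2})\big).\tag{11}$$

In particular, $\Gamma>0$ and $0<s<1$. In this subsection, implied constants depend only on $\lambda,\Gamma,\Phi$.

Let $\delta\in(0,1)$ be small, and let $K,n,M,N$ be positive integers. Define

$$\ell=\lambda^2-1,\qquad r_0=\sqrt{n/\lambda},\qquad w=(\lambda-1)r_0,\qquad r_1=r_0-\frac w\ell=\frac{\sqrt n}{\lambda^{1/2}+\lambda^{-1/2}},$$

$$\Delta=\sqrt{nN},\qquad a=\sqrt\Gamma\,\Delta,\qquad A=a(1+1/\Gamma),\qquad d_y=MnN,\qquad\eta=\frac{A}{\sqrt{2d_y}}.$$

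Given $\delta$ and $K$, choose $n\ge2K/\delta^2$. Then choose $M\ge K/\delta$ so large that $\eta\le\delta$ and $\lambda^2+2\eta\le\kappa$. This is possible because $\eta=O(M^{-1/2})$. Only $N$ tends to infinity, and the dimension is $d=(K+2M)nN$.

We have $\ell wr_1=(\lambda-1)^2n$. Thus (11) implies that, for large $N$,

$$a^2\le\ell w\big((r_1-s\sqrt n)N-2\sqrt N\big).\tag{12}$$

Direct calculation also gives

$$A^2=(1+\Gamma)\big(\Delta^2+(A-a)^2\big).\tag{13}$$

**The correlated coordinates.** Write a point of $\mathbb R^d$ as $(x,y)$. The vector $x$ has blocks $x_j\in\mathbb R^n$ indexed by $j\in\mathcal J=[N]\times[K]$, and $y=(y^1,y^2)\in\mathbb R^{2d_y}$. Put $y_\pm=(y^1\pm y^2)/\sqrt2$ and $\Pi y=(y^2,y^1)$.

Let $\chi$ be the Huber function on $\mathbb R^{d_y}$ with $\chi(0)=0$ and $\nabla\chi(v)=v/\max\{\|v\|,\sqrt{d_y}\}$. Define

$$U(y)=\frac{\chi(y_+)-\chi(y_-)}{\sqrt2}.$$

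The function $U$ is even and $1$-Lipschitz, and its gradient is $(2d_y)^{-1/2}$-Lipschitz.

Suppose $y$ is a centered diagonal Gaussian with variances at most one. Then $y_+$ and $y_-$ have the same law, so $\mathbb EU(y)=0$. Also $\mathbb E\|y_\pm\|\le\sqrt{d_y}$, so Poincaré gives $\mathbb E(\|y_\pm\|-\sqrt{d_y})_+^2\le1$. Consequently,

$$\|U(y)\|_{L^2}\le1,\qquad\Big\|\nabla U(y)-\frac{\Pi y}{\sqrt{2d_y}}\Big\|_{L^2}\le d_y^{-1/2}.\tag{14}$$

**The potential.** Call $h:\mathbb R^{\mathcal J}\to\mathbb R$ *admissible* if it is a supremum of affine functions with slopes in $[0,1]^{\mathcal J}$. Let $t(x)=(r_1-\|x_j\|)_{j\in\mathcal J}$. For admissible $h$ and $u\in\mathbb R$, define

$$f_h(x,u)=w\sum_j\|x_j\|+\big(au+w\,h(t(x))\big)_+,$$

$$F_h(x,u)=\min_{\hat x,\hat u}\Big\{f_h(\hat x,\hat u)+\frac\ell2\|(x,u)-(\hat x,\hat u)\|^2\Big\},$$

$$V_h(x,y)=\frac{\|x\|^2}{2}+\frac{(1+\eta)\|y\|^2}{2}-A\,U(y)+F_h(x,U(y)).$$

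**Lemma A.1.** *The potential $V_h$ is even and belongs to $\mathcal V_d(\kappa)$. Moreover, $\|\nabla_{x_j}F_h\|\le w$ and $0\le\partial_uF_h\le a$.*

*Proof.* The function $f_h$ is a supremum of functions of the form

$$\sum_jw(1-\theta c_j)\|x_j\|+\theta au+\text{constant},\qquad\theta,c_j\in[0,1].$$

It is therefore convex, $w$-Lipschitz in each block, and nondecreasing and $a$-Lipschitz in $u$. Its Moreau envelope $F_h$ is convex with $\ell$-Lipschitz gradient. The minimizer $(\hat x,\hat u)$, called the proximal point, is a $1$-Lipschitz function of $(x,u)$. It is characterized by the inclusion in

$$\nabla F_h(x,u)=\ell\big((x,u)-(\hat x,\hat u)\big)\in\partial f_h(\hat x,\hat u).\tag{15}$$

This gives the two gradient bounds.

The convex function $F_h(x,u)-Au$ is the supremum of its tangent planes, whose slopes in $u$ lie in $[-A,0]$. For each such slope $b$, the function $\eta\|y\|^2/2+bU(y)$ is convex. Hence $V_h$ is $1$-strongly convex.

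The map $(x,y)\mapsto(x,U(y))$ is $1$-Lipschitz. By the chain rule, $F_h(x,U(y))-AU(y)$ has an $(\ell+\eta)$-Lipschitz gradient. Thus $\nabla V_h$ is Lipschitz with constant $1+\ell+2\eta\le\kappa$. Evenness is immediate and gives $\nabla V_h(0)=0$. $\square$

By evenness, $m(\sigma)=0$. In the next two lemmas we take $(x,y)=\sigma\odot\xi$ and write $\rho_j^2=\mathbb E\|x_j\|^2$. We have $\mathbb E(\|x_j\|-\rho_j)^2\le\operatorname{Var}(\|x_j\|^2)/\rho_j^2\le2$. Therefore

$$\mathbb E\sum_j(\|x_j\|-\rho_j)^2\le2KN\le\delta^2\Delta^2 .\tag{16}$$

Note also that $\delta\Delta\ge1$. Put $\Lambda_0=\omega(1)A^2/d$, which is positive and independent of $N$.

Call an admissible $h$ *flat* if $h(t)\le\delta\sqrt N\|t_+\|$ for all $t$.

**Lemma A.2.** *If $h$ is flat, then $\Lambda(\sigma)\ge(1-O(\delta))\Lambda_0$ for every $\sigma\in(0,1]^d$.*

*Proof.* Since $\omega$ is nonincreasing, it suffices to show that $R(\sigma)\ge(1-O(\delta))A$. We may assume $R(\sigma)\le A$.

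The $j$th diagonal block of $B(\sigma)$ has trace at most $\rho_j^2+w\rho_j$. Since $r_0^2+wr_0=n$, this is at most $n\rho_j/r_0$ whenever $\rho_j\le r_0$. Such a block contributes at least $n(1-\rho_j/r_0)^2\ge(r_0-\rho_j)^2$ to $R(\sigma)^2$. By (16), the variable

$$E(x)=\Big(\sum_j(r_0-\|x_j\|)_+^2\Big)^{1/2}$$

therefore satisfies $\|E\|_{L^2}\le A+\delta\Delta$.

We next bound $\partial_uF_h$. By (15), $\|\hat x_j\|\ge\|x_j\|-w/\ell$, so $t_j(\hat x)\le r_0-\|x_j\|$. If $\partial_uF_h>0$, then $a\hat u+wh(t(\hat x))\ge0$, since otherwise $f_h$ would not depend on $u$ near the proximal point. Using $\partial_uF_h=\ell(u-\hat u)$ and flatness, we get

$$0\le\partial_uF_h(x,u)\le\ell|u|+\frac{\ell w\sqrt N}{a}\,\delta E(x).$$

Here $w\sqrt N/a=O(1)$. Thus (14) gives $\|\partial_uF_h(x,U(y))\|_{L^2}=O(\delta\Delta)$.

It follows from (14) that $\nabla_yV_h=(1+\eta)y-\eta\Pi y$, up to an error of $L^2$ norm $O(\delta\Delta)$. Let $\Sigma_y$ be the covariance of $y$. By (3), the $y$-block of $B(\sigma)-I$ is within Frobenius distance $O(\delta\Delta)$ of

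$$\big[(1+\eta)\Sigma_y-I\big]-\eta\Pi\Sigma_y .$$

The bracketed matrix is diagonal, while $\Pi\Sigma_y$ has zero diagonal. Since $R(\sigma)\le A$, the bracketed matrix has Frobenius norm $O(A)$. This forces $\|\Sigma_y\|_F\ge(1-O(\eta))\sqrt{2d_y}$. The off-diagonal part now gives

$$R(\sigma)\ge\eta\|\Sigma_y\|_F-O(\delta\Delta)\ge(1-O(\delta))A.\qquad\square$$

Call an admissible $h$ *planted* if there are $S\subset\mathcal J$ with $|S|=N$ and $b\in[0,2\sqrt N]$ such that

$$h(t)\ge\langle\mathbf 1_S,t\rangle-b\quad\text{for all }t,\qquad\text{with equality at }t^\dagger=(r_1-s\sqrt n)\mathbf 1_S .$$

**Lemma A.3.** *If $h$ is planted and $N$ is large, then some allowed scale $\sigma^\dagger$ satisfies $\Lambda(\sigma^\dagger)\le(1+O(\delta))\Lambda_0/(1+\Gamma)$.*

*Proof.* Let $\sigma^\dagger$ equal $s$ on the blocks in $S$, $\lambda^{-1/2}$ on the other blocks, and $(1+\eta)^{-1/2}$ on $y$. All three values are positive and lie in $[\sigma_0,1]$. Thus $\rho_j=s\sqrt n$ for $j\in S$, and $\rho_j=r_0$ otherwise. Put $x_j^\circ=\rho_jx_j/\|x_j\|$.

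We claim that the proximal point of $(x^\circ,0)$ is

$$\hat x_j=x_j^\circ\quad(j\in S),\qquad\hat x_j=\frac{r_1}{r_0}x_j^\circ\quad(j\notin S),\qquad\hat u=-\frac a\ell .$$

At this point $t(\hat x)=t^\dagger$, and (12) gives $a\hat u+wh(t^\dagger)\ge0$. Hence the convex function

$$(x,u)\longmapsto w\sum_{j\notin S}\|x_j\|+au+w(r_1N-b),$$

which lies below $f_h$, touches $f_h$ at $(\hat x,\hat u)$. Its gradient there has components $0$ for $j\in S$, $(\lambda-1)x_j^\circ$ for $j\notin S$, and $a$ in the variable $u$. This vector equals $\ell((x^\circ,0)-(\hat x,\hat u))$. By (15), the claim holds and the vector is $\nabla F_h(x^\circ,0)$.

By (14) and (16), $\|(x-x^\circ,U(y))\|_{L^2}=O(\delta\Delta)$. Since $\nabla F_h$ is $\ell$-Lipschitz, $\nabla V_h$ is within $O(\delta\Delta)$ in $L^2$ of the linear field with components

$$x_j\quad(j\in S),\qquad\lambda x_j\quad(j\notin S),\qquad(1+\eta)y-\frac{A-a}{\sqrt{2d_y}}\Pi y .$$

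For this field, the matrix $B-I$ is block diagonal, with respective blocks

$$(s^2-1)I,\qquad0,\qquad-\frac{A-a}{(1+\eta)\sqrt{2d_y}}\Pi .$$

By (3) and (13),

$$R(\sigma^\dagger)\le\sqrt{\Delta^2+(A-a)^2}+O(\delta\Delta)=\frac{(1+O(\delta))A}{\sqrt{1+\Gamma}}.$$

Finally, $\|\sigma^\dagger\|^2/d\ge2M/((K+2M)(1+\eta))\ge1-O(\delta)$. So the weight in $\Lambda(\sigma^\dagger)$ is at most $(1+O(\delta))\omega(1)$. $\square$

The implied constants in the two lemmas do not depend on $K,n,M$, and $1+\Gamma>C$. We can therefore fix a rational $\delta$ so small that, for every $K$, there are constants $\Lambda_\pm>0$ independent of $N$ with

$$\Lambda_+>C\Lambda_-,\qquad\inf_\sigma\Lambda\ge\Lambda_+\ \text{ for flat }h,\qquad\inf_\sigma\Lambda\le\Lambda_-\ \text{ for planted }h,\tag{17}$$

for all large $N$.

### A.4 Proof of Theorem 4.2

Take $K\ge4/\delta^2$. Let $S\subset[N]\times[K]$ contain one uniformly random element of each row $\{i\}\times[K]$, chosen independently. Define

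$$h_0(t)=\max\big\{\langle c,t\rangle:\ c\in[0,1]^{\mathcal J},\ \|c\|\le\delta\sqrt N\big\},\qquad h_S(t)=\max\big\{h_0(t),\ \langle\mathbf 1_S,t\rangle-2\sqrt N\big\}.$$

Both functions are admissible, and $h_0$ is flat. For large $N$, the function $h_S$ is planted, because $h_0(t^\dagger)\le\delta N(r_1-s\sqrt n)$. Write $V_0$ and $V_S$ for the two potentials.

**Step 1: a fixed query is unlikely to detect $S$.** Fix $t$. The cube and the ball in the definition of $h_0$ share an interior point. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Thus, for some $v$,

$$h_0(t)=\sum_j(t_j-v_j)_++\delta\sqrt N\|v\| .$$

On the other hand, $\langle\mathbf 1_S,t\rangle\le\sum_j(t_j-v_j)_++\langle\mathbf 1_S,v_+\rangle$.

The last term is a sum of $N$ independent variables whose squared ranges sum to at most $\|v\|^2$. Its mean is at most $\sqrt{N/K}\|v\|\le\delta\sqrt N\|v\|/2$. Hoeffding's inequality gives

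$$\mathbb P_S\big(\langle\mathbf 1_S,t\rangle>h_0(t)\big)\le p_N:=e^{-\delta^2N/2}.\tag{18}$$

Let $T(x,y)=t(\hat x)$, where $(\hat x,\hat u)$ is the proximal point of $(x,U(y))$ for $f_{h_0}$. The map $T$ is $1$-Lipschitz and does not depend on $S$. The function $\langle\mathbf 1_S,\cdot\rangle-h_0$ is $2\sqrt N$-Lipschitz. If it is nonpositive at $T(x,y)$, then $h_S\circ T=h_0\circ T$ on the unit ball around $(x,y)$.

We have $f_{h_S}\ge f_{h_0}$ everywhere. Their envelopes therefore agree wherever the two functions agree at the proximal point for $f_{h_0}$. By (18), for each fixed $(x,y)$,

$$\mathbb P_S\big(V_S=V_0\text{ on the unit ball around }(x,y)\big)\ge1-p_N.\tag{19}$$

**Step 2: smoothing.** Let $\psi$ be a product of $d$ copies of a fixed smooth, even, compactly supported density, rescaled to have support in $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. Put $\tilde V=V*\psi$ for $V=V_0,V_S$. Each $\tilde V$ is even, smooth and in $\mathcal V_d(\kappa)$. It satisfies

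$$\|\nabla^3\tilde V\|\le\kappa\sup_{\|e\|=1}\int|\partial_e\psi|=O(d),\qquad\|\nabla\tilde V-\nabla V\|\le\kappa/2 .$$

By (3), smoothing changes $R$ by $O(1)$ and $\Lambda$ by $O(d^{-1/2})$. On the event in (19), $\tilde V_S=\tilde V_0$ in a neighborhood of $(x,y)$.

**Step 3: coupling.** Fix the algorithm's random seed and run it on $\tilde V_0$. Its at most $e^{cd}$ queries, and the scale $\hat\sigma$ of its output, do not depend on $S$. By (19) and a union bound, its run on $\tilde V_S$ is identical except with probability $e^{cd}p_N$.

Both $\nabla V_S$ and $\nabla V_0$ are $\kappa$-Lipschitz and vanish at the origin. Thus (19) also gives

$$\mathbb E_S\,\mathbb E_\xi\big\|(\nabla V_S-\nabla V_0)(\hat\sigma\odot\xi)\big\|^2\le4\kappa^2d\,p_N .$$

By Markov's inequality and (3), the values of $R(\hat\sigma)$ for $V_S$ and $V_0$ differ by at most one, except with probability $4\kappa^2d\,p_N$.

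Outside these two events, (17) and Proposition 3.1 give, for the target $\tilde V_S$,

$$\mathcal L(\hat q)-C\inf_{\mathcal Q}\mathcal L\ge\Lambda_+-C\Lambda_--O(\varepsilon_d).$$

Recall that $N/d$ is constant. For small enough $c$, all $d_z\le cd$ and large $N$, the right side is at least $c$, and $(e^{cd}+4\kappa^2d)p_N\le e^{-cd}$. Averaging over the seed and then choosing a suitable $S$ proves the theorem. $\square$

### A.5 Proof of Theorem 4.3

A Label Cover instance is a bipartite graph with a map $\pi_e:[K]\to[K]$ on each edge $e=(u,v)$. A labeling of the vertices by $[K]$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). For every $\delta>0$, there is $K$ such that it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a $\delta^2$ fraction.

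Identify the edges with $[N]$. By taking disjoint copies, we may assume that $N$ is large. Let $P\subset[0,1]^{\mathcal J}$ consist of the vectors $c$ for which there are sub-probability vectors $\varphi_u$ on $[K]$, one for each vertex, such that

$$c_{e,i}=\varphi_u(i),\qquad\varphi_v(i')=\sum_{i:\,\pi_e(i)=i'}\varphi_u(i)\qquad\text{for all }e=(u,v)\text{ and }i,i'\in[K].$$

This polytope contains $0$, and $h(t)=\max_{c\in P}\langle c,t\rangle$ is admissible.

Suppose that some labeling satisfies every edge. Its point masses give a vector $\mathbf 1_S\in P$ with $|S|=N$. Since $P\subset[0,1]^{\mathcal J}$, the function $h$ is planted, with $b=0$.

Suppose instead that no labeling satisfies more than $\delta^2N$ edges. Given $c\in P$, label the vertices independently according to their vectors $\varphi$, assigning any missing mass arbitrarily. The edge $e=(u,v)$ is satisfied with probability at least

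$$\sum_i\varphi_u(i)\,\varphi_v(\pi_e(i))\ge\sum_ic_{e,i}^2 .$$

Summing over the edges gives $\|c\|^2\le\delta^2N$. Hence $h$ is flat.

Now apply (17) and Proposition 3.1. When $d_z/d$ is small enough and $N$ is large, the two cases give $\inf_{\mathcal Q}\mathcal L\le\alpha_-$ and $\inf_{\mathcal Q}\mathcal L\ge\alpha_+$, for constants with $\alpha_+>C\alpha_-$.

Finally, $d$ is linear in $N$, and $h$ can be evaluated by a linear program of polynomial size. The proximal point minimizes an $\ell$-strongly convex function and lies within distance $(w\sqrt{KN}+a)/\ell$ of the input point. The ellipsoid method computes it in time polynomial in the input size and the number of bits of accuracy (Grötschel et al., 1988). By (15), the same holds for $V_h$ and $\nabla V_h$. $\square$
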